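\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hH}{\widehat{H}_{\alpha|\beta}}

\title{A Short Proof of Asymptotic Normality for the Decorrelated Score in Simulated Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on one parameter of a large Markov random field must cope with many nuisance parameters and with a likelihood that can only be simulated. Wei, Lei, Han and Zhang showed that the decorrelated score based on the Elastic-net-penalized Monte Carlo likelihood is asymptotically normal. We give a short proof of this theorem and of its companion for the one-step estimator. Only Hoeffding's inequality for Markov chains and the central limit theorem are quoted. One Hessian bound and one elementary quadratic inequality control both penalized estimators. The argument needs only $m/n\to\infty$ for the ratio of simulated to observed samples, in place of $m/n\gtrsim\log p$.
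\end{abstract}

\section{Introduction}

\subsection{Background and Related Work}

The likelihood of a Markov random field contains a normalizing constant that is usually too expensive to compute. Markov chain Monte Carlo maximum likelihood replaces it by an average along a simulated chain \cite{GT}. In fixed dimension, the joint effect of sampling and simulation error is studied in \cite{MNR}. In high dimension, Miasojedow and Rejchel \cite{MR} analyzed the Lasso version for the Ising model, adapting methods developed for the Cox model by Huang et al.\ \cite{HSYYZ}.

A penalized estimator must be corrected for bias before it can be used for testing. This can be done by debiasing the estimator \cite{ZZ,GBRD} or by decorrelating the score \cite{NL,FNL}. Wei, Lei, Han and Zhang \cite{WLHZ} applied the second method to the simulated likelihood. Their main result, Theorem 3.1 of \cite{WLHZ}, is the asymptotic normality of the decorrelated score. Their confidence intervals and multiple testing procedures are built on it.

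Most of the work in that theorem lies in the $\ell_1$ rates of two estimators: the penalized estimator $\hth$ and the projection vector $\hw$. For $\hth$, the proof in \cite{WLHZ} takes the same route as \cite{HSYYZ,MR}. It places the error in a cone, transfers a compatibility factor to the simulated Hessian, bounds a Bregman divergence from below, and localizes the estimator along a ray. For $\hw$, it starts a separate analysis and refers to \cite{FNL} for the conclusion. We know of no other proof for this model. The general theorem of Ning and Liu \cite{NL} does not remove this work, since both rates and the stability of the Hessian are among its hypotheses.

\subsection{Our Contributions}

We prove the theorem, including both rates, for the same estimators. The proof is shorter for three reasons.

First, no localization is needed. Dropping the curvature term from the basic inequality shows that $\|\hth-\theta^*\|_1$ is bounded. On a bounded $\ell_1$ ball all Hessians are comparable, so the same inequality, read a second time, gives the fast rate.

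Second, one short lemma gives the rates of both $\hth$ and $\hw$. It uses no cone, compatibility factor or Karush--Kuhn--Tucker condition.

Third, a single Hessian bound supplies the curvature of both problems, the plug-in error in $\hw$, the remainder of the score and the error of the variance estimator.

The ingredients have precedents, and our contribution is the way they are combined. The Hessian bound is a bilinear variant of \cite[Lemma 3.2]{HSYYZ}, related to generalized self-concordance \cite{Bach}. The basic inequality and the crude bound it implies are standard for the Lasso \cite[Chapter 6]{BG}. Curvature bounds with an $\ell_1^2$ tolerance appear in \cite{LW}. The plug-in error is already measured in a Hessian seminorm in \cite{WLHZ}, following \cite{FNL}, and our final mean value step is that of \cite{NL}.

\subsection{Outline and Notation}

Section \ref{sec-pre} describes the model and the simulated likelihood. Section \ref{sec-main} states three lemmas and the two theorems. Appendix \ref{app-conc} records the concentration inequality we quote, and Appendix \ref{app-proof} contains the whole proof. Appendix \ref{app-ex}, which the proof does not use, shows that a lower bound on the tuning constant cannot be omitted.

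All limits are taken as $n\to\infty$, and the model may change with $n$. We write $a\lesssim b$ if $a\le Cb$ for all $n\ge n_0$, where $C$ and $n_0$ are nonrandom. Further, $a=O(b)$ means $|a|\lesssim b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The symbols $O_p$, $o_p$ and $\rightsquigarrow$ (weak convergence) have their usual meaning. For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. The number of nonzero entries of $u$ is $\|u\|_0$, and $e_k$ is the $k$-th unit vector. Throughout,
\[
r:=\sqrt{\frac{\log p}{n}}.
\]

\section{Preliminaries}\label{sec-pre}

\subsection{Markov Random Fields as Exponential Families}

Let $\cX$ be the finite set of configurations of the field, and let $\varphi:\cX\to\mathbb{R}^p$. The model is
\[
p(x\mid\theta)=\frac{\e^{\theta^\top\varphi(x)}}{C(\theta)},\qquad C(\theta)=\sum_{x\in\cX}\e^{\theta^\top\varphi(x)}.
\]
We observe independent copies $X_1,\dots,X_n$ of $X\sim p(\cdot\mid\theta^*)$. Put $\overline\varphi=n^{-1}\sum_i\varphi(X_i)$, $\mu=\E\varphi(X)$ and $H^*=\operatorname{cov}\varphi(X)$.

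\subsection{The Penalized Simulated Likelihood}

Let $Y_1,\dots,Y_m$ be a Markov chain on $\cX$ with invariant distribution $h>0$. The simulated negative log-likelihood and its Elastic-net minimizer are
\[
\cL(\theta)=-\theta^\top\overline\varphi+\log\Big(\frac1m\sum_{i=1}^m\frac{\e^{\theta^\top\varphi(Y_i)}}{h(Y_i)}\Big),
\qquad
\hth=\mathop{\arg\min}_{\theta\in\mathbb{R}^p}\ \cL(\theta)+\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_2^2 .
\]
Let $q_i(\theta)$ be the weights proportional to $\e^{\theta^\top\varphi(Y_i)}/h(Y_i)$ with sum one, and let $d_{ij}=\varphi(Y_i)-\varphi(Y_j)$. The Hessian of $\cL$ is the covariance matrix of $\varphi$ under these weights, which we write as a sum over pairs:
\begin{equation}\label{eq-der}
\nabla\cL(\theta)=\sum_{i}q_i(\theta)\varphi(Y_i)-\overline\varphi,
\qquad
H(\theta):=\nabla^2\cL(\theta)=\frac12\sum_{i,j}q_i(\theta)q_j(\theta)\,d_{ij}d_{ij}^\top .
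\end{equation}
We abbreviate
\[
g=\nabla\cL(\theta^*),\qquad A=H(\theta^*),\qquad \|u\|_A=(u^\top Au)^{1/2}.
\]
The matrix $A$ may be singular.

\section{Decorrelated Score and One-step Estimator}\label{sec-main}

Write $\theta=(\alpha,\beta)$, where $\alpha$ is the first coordinate, and partition matrices accordingly. The null hypothesis is $\alpha^*=\alpha_0$. The projection vector $w^*=(H^*_{\beta\beta})^{-1}H^*_{\beta\alpha}$ is estimated by any
\[
\hw\in\mathop{\arg\min}_{w\in\mathbb{R}^{p-1}}\ \frac12w^\top H_{\beta\beta}(\hth)w-w^\top H_{\beta\alpha}(\hth)+\lambda'\|w\|_1 .
\]
Define the column vectors $v=(1,-w^*)$ and $\hv=(1,-\hw)$. The decorrelated score, the partial information and its estimator are
\[
\hU(\alpha,\hb)=\hv^\top\nabla\cL(\alpha,\hb),\qquad
\sigma^2=H^*_{\alpha|\beta}=H^*_{\alpha\alpha}-w^{*\top}H^*_{\beta\alpha},\qquad
\hH=e_1^\top H(\hth)\hv .
\]

The following assumptions are in force throughout. Their constants do not depend on $n$.

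\begin{ass}\label{a-model}
$\|\varphi(x)\|_\infty\le K$ for all $x$, and every eigenvalue of $H^*$ is at least $\lambda_{\min}>0$.
\end{ass}
\begin{ass}\label{a-sparse}
$\|\theta^*\|_\infty$, $\|\theta^*\|_0$ and $\|w^*\|_0$ are bounded.
\end{ass}
\begin{ass}\label{a-chain}
The chain is stationary, its transition operator has norm at most $\kappa<1$ on the mean-zero functions in $L^2(h)$, and $\rho:=p(\cdot\mid\theta^*)/h\le M$.
\end{ass}
\begin{ass}\label{a-scale}
$p\to\infty$, $\log p=o(\sqrt n)$ and $m/n\to\infty$.
\end{ass}

\noindent These hold in the setting of \cite[Theorem 3.1]{WLHZ}. Assumptions \ref{a-model} and \ref{a-sparse} are among its hypotheses. Assumption \ref{a-chain} spells out the conventions of Appendices A and B there: the concentration inequality is applied to a stationary chain with an absolute spectral gap, and the gap and $\max\rho$ are absorbed into constants. That paper also lets $p\to\infty$, so its condition $m/n\gtrsim\log p$ implies $m/n\to\infty$. Its rate $r+\sqrt{\log p/m}+\log p/m$ is then asymptotic to $r$.

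The definition of $w^*$ gives $H^*v=\sigma^2e_1$, and hence $\lambda_{\min}\|v\|_2^2\le v^\top H^*v=\sigma^2\le H^*_{\alpha\alpha}\le K^2$. Since $\|v\|_2\ge1$ and $\|v\|_0$ is bounded, we have
\begin{equation}\label{eq-v}
H^*v=\sigma^2e_1,\qquad \sigma\asymp1,\qquad \|v\|_1\lesssim1 .
\end{equation}

The first lemma contains all the probability in the proof. Put $\eta=r(n/m)^{1/4}$, so that $\eta=o(r)$, and let
\[
\Omega=\big\{\|g\|_\infty\le2Kr,\ \ \|A-H^*\|_\infty\le\eta\big\}.
\]

\begin{lemma}\label{l-prob}
$\pr(\Omega)\to1$ and $\sqrt n\,v^\top g/\sigma\rightsquigarrow\cN(0,1)$.
\end{lemma}

\noindent The other two lemmas are deterministic. One controls the Hessian away from $\theta^*$, and the other turns a comparison of penalized objectives into an $\ell_1$ rate.

\begin{lemma}\label{l-hess}
Let $\theta,u\in\mathbb{R}^p$ and $\tau=4K\|\theta-\theta^*\|_1$. On $\Omega$,
\[
u^\top H(\theta)u\ge \e^{-\tau}\|u\|_A^2
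\qquad\text{and}\qquad
\|(H(\theta)-H^*)u\|_\infty\le K(\e^\tau-1)\|u\|_A+\eta\|u\|_1 .
\]
\end{lemma}

\begin{lemma}\label{l-rate}
Let $c,C>0$ be constants, let $\lambda\asymp r$, and let $x\in\mathbb{R}^p$ satisfy $\|x\|_0\lesssim1$. On $\Omega$, every $u$ with
\begin{equation}\label{eq-basic}
c\|u\|_A^2+\lambda\|x+u\|_1\le\lambda\|x\|_1+\frac\lambda2\|u\|_1+Cr\big(\|u\|_A+\|u\|_2\big)
\end{equation}
satisfies $\|u\|_1\lesssim r$.
\end{lemma}

\noindent Together they yield the main theorem.

\begin{theorem}\label{t-score}
Suppose Assumptions \ref{a-model}--\ref{a-scale} hold, and let $4Kr\le\lambda_1\lesssim r$, $0<\lambda_2\lesssim r$ and $\lambda'\asymp r$. Then, on $\Omega$,
\begin{gather}
\|\hth-\theta^*\|_1+\|\hw-w^*\|_1+|\hH-\sigma^2|\lesssim r,\label{eq-rates}\\
\hU(\alpha,\hb)=v^\top g+\sigma^2(\alpha-\alpha^*)+O(r^2)\qquad\text{for }\alpha\in\{\alpha^*,\ha\}.\label{eq-exp}
\end{gather}
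Consequently, under the null hypothesis,
\[
\sqrt n\,\hU(\alpha_0,\hb)/\sigma\rightsquigarrow\cN(0,1).
\]
\end{theorem}

\noindent The last display is the conclusion of \cite[Theorem 3.1]{WLHZ}, standardized because $\sigma$ may vary with $n$. By \eqref{eq-rates}, it remains true with $\hH$ in place of $\sigma^2$.

The statement in \cite{WLHZ} abbreviates the choice of $\lambda_1$ to an order of magnitude. The choice made in Appendix B there satisfies $\lambda_1>4\sqrt2\,Kr$, which is more restrictive than ours. Some lower bound on the constant is necessary.

\begin{prop}\label{p-ex}
There is a model satisfying Assumptions \ref{a-model}--\ref{a-scale}, with $K=1$, diagonal $H^*$ and $m/n\asymp\log p$, in which $\lambda_1=\lambda_2=\lambda'=r/10$ makes $\hU(\alpha^*,\hb)$ converge in probability to a positive constant.
\end{prop}

We turn to confidence intervals. The derivative of $\hU(\cdot,\hb)$ at $\ha$ is $\hH$, so one Newton step gives
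\[
\widetilde\alpha=\ha-\hU(\ha,\hb)/\hH .
\]
The event $\hH\le0$ has vanishing probability, and on it the statistics may be defined arbitrarily. The next result recovers \cite[Theorem 3.2]{WLHZ}.

\begin{theorem}\label{t-step}
Under the conditions of Theorem \ref{t-score}, $\sqrt n\,\sigma(\widetilde\alpha-\alpha^*)\rightsquigarrow\cN(0,1)$.
\end{theorem}

\noindent Hence the interval $\widetilde\alpha\pm\Phi^{-1}(1-\gamma/2)\,(n\hH)^{-1/2}$ covers $\alpha^*$ with probability tending to $1-\gamma$, where $\Phi$ is the standard normal distribution function.

\section{Concluding Remarks}

The score test and the confidence interval both follow from the expansion \eqref{eq-exp}. We save the factor $\log p$ in the simulation size because the leading term involves only the direction $v$, so its simulation error needs no union bound. The condition $m/n\to\infty$ is the natural one for this term: if the $Y_i$ are fresh independent draws from $p(\cdot\mid\theta^*)$, then $\sqrt n\,v^\top g$ has variance $\sigma^2(1+n/m)$. Like the original theorem, our result assumes bounded sparsity. We have not revisited the false discovery rate results of \cite{WLHZ}.

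\appendix
\section*{Appendix}

\section{Hoeffding's Inequality for Markov Chains}\label{app-conc}

We use the following bound where \cite{WLHZ} quotes a Bernstein inequality. See also \cite{Kac} for a short approach to bounds of this type.

\begin{lemma}[Fan, Jiang and Sun \cite{FJS}]\label{l-hoef}
Let $Y_1,\dots,Y_m$ be a stationary Markov chain with invariant distribution $h$, whose transition operator has norm at most $\kappa<1$ on the mean-zero functions in $L^2(h)$. If $|f|\le b$ and $t>0$, then
\[
\pr\Big(\Big|\frac1m\sum_{i=1}^mf(Y_i)-\E f(Y_1)\Big|>t\Big)\le2\exp\Big(-\frac{1-\kappa}{1+\kappa}\cdot\frac{mt^2}{2b^2}\Big).
\]
\end{lemma}

\noindent The case $\kappa=0$ is the classical inequality for independent samples.

\section{Proofs of the Lemmas and Theorems in Section \ref{sec-main}}\label{app-proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l-prob}}]
Write $Qf=\sum_iq_i(\theta^*)f(Y_i)$. Then
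\[
Qf-\E f(X)=\frac{m^{-1}\sum_i\rho(Y_i)\big(f(Y_i)-\E f(X)\big)}{m^{-1}\sum_i\rho(Y_i)} .
\]
The numerator has mean zero, the denominator has mean one, and $\rho\le M$. For $N$ nonrandom functions bounded by a constant, Lemma \ref{l-hoef} and a union bound therefore give
\begin{equation}\label{eq-max}
\max_{l\le N}|Qf_l-\E f_l(X)|=O_p\big(\sqrt{\log(2N)/m}\big).
\end{equation}
Apply this to the functions $\varphi_j$ and $\varphi_j\varphi_k$. Since $A_{jk}=Q(\varphi_j\varphi_k)-Q\varphi_j\,Q\varphi_k$, both $\|Q\varphi-\mu\|_\infty$ and $\|A-H^*\|_\infty$ are $O_p(r\sqrt{n/m})=o_p(\eta)$. Moreover,
\[
g=(Q\varphi-\mu)-(\overline\varphi-\mu),\qquad
\pr\big(\|\overline\varphi-\mu\|_\infty>\sqrt3Kr\big)\le2p^{-1/2},
\]
where the bound is the case $\kappa=0$ of Lemma \ref{l-hoef}. Hence $\pr(\Omega)\to1$.

By \eqref{eq-v}, $v^\top\varphi(X)$ is bounded by a constant and has variance $\sigma^2\asymp1$. The Lindeberg central limit theorem gives $\sqrt n\,v^\top(\overline\varphi-\mu)/\sigma\rightsquigarrow\cN(0,1)$. Finally, \eqref{eq-max} with $N=1$ gives $v^\top(Q\varphi-\mu)=O_p(m^{-1/2})=o_p(n^{-1/2})$.
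\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l-hess}}]
Passing from $\theta^*$ to $\theta$ multiplies each unnormalized weight, and hence their sum, by a factor in $[\e^{-\tau/4},\e^{\tau/4}]$. So it multiplies each product $q_iq_j$ in \eqref{eq-der} by a factor in $[\e^{-\tau},\e^{\tau}]$. This proves the first claim. With the Cauchy--Schwarz inequality it also gives
\[
|e_k^\top(H(\theta)-A)u|\le\frac{\e^\tau-1}2\sum_{i,j}q_i(\theta^*)q_j(\theta^*)\,|e_k^\top d_{ij}|\,|u^\top d_{ij}|\le(\e^\tau-1)\|e_k\|_A\|u\|_A .
\]
The second claim follows because $\|e_k\|_A\le K$ and $\|(A-H^*)u\|_\infty\le\eta\|u\|_1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l-rate}}]
Let $S$ be the support of $x$. On $\Omega$,
\begin{gather*}
\|x+u\|_1-\|x\|_1\ge\|u\|_1-2\|u_S\|_1\ge\|u\|_1-2\sqrt{|S|}\,\|u\|_2,\\
\lambda_{\min}\|u\|_2^2\le u^\top H^*u\le\|u\|_A^2+\eta\|u\|_1^2 .
\end{gather*}
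Inserting these in \eqref{eq-basic} gives, for some constant $C'$,
\[
c\|u\|_A^2+\frac\lambda2\|u\|_1\le C'r\big(\|u\|_A+\sqrt\eta\,\|u\|_1\big).
\]
For large $n$ we have $C'r\sqrt\eta\le\lambda/4$, and then
$\frac\lambda4\|u\|_1\le C'r\|u\|_A-c\|u\|_A^2\le(C'r)^2/(4c)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t-score}}]
We work on $\Omega$, where $\|g\|_\infty\le\lambda_1/2$.

\medskip\noindent\emph{Step 1: the rate of $\hth$.}
Let $\delta=\hth-\theta^*$. Compare the penalized objective at $\hth$ and $\theta^*$, and use Taylor's formula. For some $\bar\theta$ between these two points,
\begin{equation}\label{eq-theta}
\frac12\delta^\top H(\bar\theta)\delta+\lambda_1\|\hth\|_1\le\lambda_1\|\theta^*\|_1+\frac{\lambda_1}2\|\delta\|_1+\lambda_2\big(\|\theta^*\|_2^2-\|\hth\|_2^2\big).
\end{equation}
The first term is nonnegative and $\|\hth\|_1\ge\|\delta\|_1-\|\theta^*\|_1$, so
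\[
\|\delta\|_1\le4\|\theta^*\|_1+2(\lambda_2/\lambda_1)\|\theta^*\|_2^2\lesssim1 .
\]
Lemma \ref{l-hess} now gives $\|\delta\|_A^2\lesssim\delta^\top H(\bar\theta)\delta$. Also $\|\theta^*\|_2^2-\|\hth\|_2^2\le-2\theta^{*\top}\delta\lesssim\|\delta\|_2$. Thus \eqref{eq-theta} implies \eqref{eq-basic} with $(x,u,\lambda)=(\theta^*,\delta,\lambda_1)$, and Lemma \ref{l-rate} gives $\|\delta\|_1\lesssim r$.

\medskip\noindent\emph{Step 2: the rate of $\hw$.}
Let $\Delta=\hv-v$. Up to an additive constant, the objective defining $\hw$ is $\frac12y^\top H(\hth)y+\lambda'\|y\|_1$ with $y=(1,-w)$. Comparing $\hv$ with $v$ gives
\begin{equation}\label{eq-w}
\frac12\Delta^\top H(\hth)\Delta+\lambda'\|\hv\|_1\le\lambda'\|v\|_1-v^\top H(\hth)\Delta .
\end{equation}
The first coordinate of $\Delta$ vanishes, so $v^\top H^*\Delta=0$ by \eqref{eq-v}. Lemma \ref{l-hess} and Step 1 give $\|\Delta\|_A^2\lesssim\Delta^\top H(\hth)\Delta$ and
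\[
|v^\top H(\hth)\Delta|\le\|v\|_1\,\|(H(\hth)-H^*)\Delta\|_\infty\lesssim r\|\Delta\|_A+\eta\|\Delta\|_1 .
\]
Since $\eta=o(\lambda')$, \eqref{eq-w} implies \eqref{eq-basic} with $(x,u,\lambda)=(v,\Delta,\lambda')$. Lemma \ref{l-rate} gives $\|\Delta\|_1\lesssim r$.

\medskip\noindent\emph{Step 3: the expansion.}
We have $\|\hv\|_A\le K\|\hv\|_1\lesssim1$ and $\|H^*\|_\infty\le K^2$. By \eqref{eq-v} and Lemma \ref{l-hess}, uniformly over $\|\theta-\theta^*\|_1\le\|\delta\|_1$,
\begin{equation}\label{eq-orth}
\|H(\theta)\hv-\sigma^2e_1\|_\infty\le\|(H(\theta)-H^*)\hv\|_\infty+\|H^*\Delta\|_\infty\lesssim r .
\end{equation}
Taking the first coordinate at $\theta=\hth$ completes \eqref{eq-rates}.

For $\alpha\in\{\alpha^*,\ha\}$, the point $\theta=(\alpha,\hb)$ lies in the same ball. Apply the mean value theorem to the scalar function $\hv^\top\nabla\cL$. For some $\theta'$ between $\theta^*$ and $\theta$,
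\[
\hU(\alpha,\hb)=v^\top g+\Delta^\top g+(\theta-\theta^*)^\top H(\theta')\hv .
\]
Here $|\Delta^\top g|\le\|\Delta\|_1\|g\|_\infty\lesssim r^2$, and the last term is $\sigma^2(\alpha-\alpha^*)+O(r^2)$ by \eqref{eq-orth} and Step 1. This proves \eqref{eq-exp}. Since $\sqrt n\,r^2=\log p/\sqrt n\to0$, the normal limit follows from \eqref{eq-exp} at $\alpha=\alpha^*=\alpha_0$ and Lemma \ref{l-prob}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t-step}}]
On $\Omega$, \eqref{eq-exp} at $\alpha=\ha$ and \eqref{eq-rates} give
\[
\hH(\widetilde\alpha-\alpha^*)=-v^\top g+(\hH-\sigma^2)(\ha-\alpha^*)+O(r^2)=-v^\top g+O(r^2),
\]
and $\hH/\sigma^2=1+O(r)$. Multiply by $\sqrt n/\sigma$ and apply Lemma \ref{l-prob}.
\end{proof}

\section{Proof of Proposition \ref{p-ex}}\label{app-ex}

\begin{proof}
Take $\cX=\{-1,1\}^p$, $\varphi(x)=x$ and $\theta^*=e_1$, with $p=\lceil\exp(n^{1/4})\rceil$ and $m=\lceil n\log p\rceil$. Let the $Y_i$ be independent draws from $h=p(\cdot\mid\theta^*)$, independent of the data. The coordinates of $X$ are independent, the first has mean $\tanh1$, and the others are symmetric. So $H^*=\operatorname{diag}(1-\tanh^21,1,\dots,1)$ and $w^*=0$, and the assumptions hold. Put $\lambda=r/10$. We first show that the fitted weights are nearly uniform.

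Let $a_i=q_i(\hth)-1/m$, so that $\sum_ia_i=0$ and $\|a\|_1\le2$. Let $y_j\in\{-1,1\}^m$ list the $j$-th coordinates of the $Y_i$, and let $\overline X_j,\overline Y_j$ be the two sample means of that coordinate. Set $z_j=a^\top y_j$ and $\xi_j=\overline X_j-\overline Y_j$, both in $[-2,2]$. Then $g=-\xi$ and $\nabla\cL(\hth)=z-\xi$. The optimality conditions read
\[
2\lambda\hth_j=\psi(\xi_j-z_j),\qquad\text{where }\psi(t)=\operatorname{sgn}(t)(|t|-\lambda)_+ .
\]
Convexity of $\cL$ gives $(\hth-\theta^*)^\top z\ge0$. Multiplying by $2\lambda$ and bounding the term $j=1$, we obtain
\begin{equation}\label{eq-ex}
\sum_{j\ge2}\big[\psi(\xi_j)-\psi(\xi_j-z_j)\big]z_j\le a^\top\sum_{j\ge2}\psi(\xi_j)(y_j-\overline Y_j\mathbf 1)+O(1).
\end{equation}
The vectors summed on the right are independent and have squared length at most $4m$. They are centered, since $\E[y_j\mid\overline X_j,\overline Y_j]=\overline Y_j\mathbf 1$. The right side is therefore $O_p(\sqrt{mp})$.

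Let $J=\{j\ge2:\overline X_j\ge3\lambda\}$. The following hold with probability tending to one.
\begin{itemize}
\item[(i)] $\max_{j\ge2}|\overline Y_j|\le\lambda$. This follows from \eqref{eq-max}.
\item[(ii)] $|J|\ge p^{3/4}$. Indeed, choose an integer $k$ with $t=2k/n-1\in[3\lambda,4\lambda]$. The mode of the binomial law with parameters $n$ and $k/n$ is $k$, so $\binom nk(k/n)^k(1-k/n)^{n-k}\ge1/(n+1)$. For $j\ge2$ this gives
\[
\pr(\overline X_j=t)\ge\frac{(1+t)^{-k}(1-t)^{-(n-k)}}{n+1}\ge\frac{\e^{-nt^2}}{n+1}\ge\frac{p^{-0.16}}{n+1}.
\]
Hence $|J|$ is binomial with mean of larger order than $p^{3/4}$.
\item[(iii)] $\sum_{j\in J}z_j^2\ge|J|\,\|a\|_2^2/2$. Indeed, $J$ is independent of the $y_j$. Given $J$, the expected squared Frobenius distance from $|J|^{-1}\sum_{j\in J}y_jy_j^\top$ to the identity is at most $m^2/|J|$, which tends to zero under (ii).
\end{itemize}
Every term on the left of \eqref{eq-ex} is nonnegative, because $\psi$ is nondecreasing. For $j\in J$, (i) gives $\xi_j\ge2\lambda$, so the term is at least $|z_j|\min(|z_j|,\lambda)\ge\lambda z_j^2/2$. By (ii) and (iii), $\lambda p^{3/4}\|a\|_2^2=O_p(\sqrt{mp})$. As $p$ grows faster than every power of $n$, we conclude that $\|a\|_1\le\sqrt m\,\|a\|_2=o_p(\lambda)$.

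It follows that $|\xi_1-z_1|\le O_p(n^{-1/2})+\|a\|_1=o_p(\lambda)$. By Lemma \ref{l-prob}, also
\[
\|H_{\beta\alpha}(\hth)\|_\infty\le3\|a\|_1+\|A-H^*\|_\infty=o_p(\lambda).
\]
So $\ha=0$ and $\hw=0$ with probability tending to one. On that event,
\[
\hU(1,\hb)=\frac{\sum_iq_i(\hth)\,\e^{Y_{i1}}Y_{i1}}{\sum_iq_i(\hth)\,\e^{Y_{i1}}}-\overline X_1 .
\]
Since $\|a\|_1=o_p(1)$, the law of large numbers shows that this converges in probability to $\tanh2-\tanh1>0$.
\end{proof}

\end{document}
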